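\documentclass[a4paper, 11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath, amsfonts, amsthm, amssymb, enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\per}{per}

\title{Smooth contest success functions with headstarts,\\ without the choice axiom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\cite{yu2025} derives the lottery contest success function (CSF) with headstarts, $p_i\propto b_i+a_ix_i^r$, from monotonicity, Luce's choice axiom, and relative homogeneity of counterfactual deviation. This paper removes the choice axiom. We consider at least three contestants and CSFs that are regular (continuously differentiable down to zero effort in suitable units, with a first-order effect on rivals there) and have nondegenerate deviations. If the winning probabilities at zero effort are not all equal, relative homogeneity alone characterizes the lottery form. If they are all equal and the CSF is infinitely differentiable in those units, it characterizes a larger family, given by permanents, in which headstarts belong to ranks instead of contestants. This family has non-logit members for every $n\geq3$. Differentiability at zero cannot be weakened to Lipschitz continuity. Contests without headstarts are treated separately, under an independence condition on deviations.
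\end{abstract}

\section{Introduction}
In a contest, agents spend effort to improve their chances of a prize, and the contest success function (CSF) specifies those chances. Applications often let a contestant win even without effort, because of incumbency, favoritism, or luck. The usual model is a lottery in which contestant $i$ holds $b_i+a_ix_i^r$ tickets, where $x_i$ is effort and $b_i$ is a headstart \citep{amegashie2006, franke2018}.

This model makes two separate claims. The first is that the contest is a lottery at all, so that each contestant has a ticket count which depends on own effort only. The second is that the ticket count has a particular shape. Axiomatic work usually obtains the first claim from an independence axiom in the tradition of \cite{luce1959}, and the second from a homogeneity axiom. \cite{skaperdas1996} and \cite{clark1998} characterize the Tullock CSF in this way. The approach has been extended to several kinds of investment \citep{rai2009}, to draws \citep{blavatskyy2010}, and to rankings \citep{vesperoni2016}. \cite{cubel2016} obtain difference-form CSFs from another consistency axiom, which links a contest to its two-player sub-contests.

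The closest work is \cite{yu2025}. It measures the power of $i$ over $j$ by the fraction of $j$'s winning probability that $i$'s effort removes. Its axiom of relative homogeneity of counterfactual deviation (d-RH) asks that the ratio of two rivals' powers over each other be unchanged when all efforts are scaled. With strict monotonicity and Luce's choice axiom (LCA), d-RH characterizes the lottery with headstarts. There too, the lottery structure comes from LCA, and an example shows that LCA cannot simply be deleted.

This paper shows that d-RH can deliver both claims. We replace LCA by a regularity condition and a nondegeneracy condition, which ask only for differentiability, for signs, and for the generic failure of an equality. The main theorem concerns $n\geq3$ contestants whose chances at zero effort are not all equal. Under the two conditions, d-RH then holds exactly for the lottery with headstarts. In particular, the independence of odds from third parties' efforts becomes a conclusion.

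The restriction to unequal chances is necessary. With equal chances, and with infinite differentiability, we determine the form of all solutions. They rank the contestants at random, with one parameter for each losing rank, and their winning probabilities are ratios of permanents. Equal parameters give the lottery. Distinct positive parameters give monotone CSFs that satisfy d-RH and are not logit. One consequence of LCA, imposed along a single half-line of effort profiles, eliminates them.

The proofs use several classical tools: the power-law limit of regular variation \citep{bingham1987}, the determinant identities of Desnanot--Jacobi and Borchardt, and Laguerre's method of counting zeros. Each is stated where it is needed.

Section \ref{sec:ax} presents the axioms and the main theorem. Section \ref{sec:equal} treats equal headstarts, and Section \ref{sec:none} treats contests without headstarts. Section \ref{sec:end} concludes. Complete proofs are in the Appendix.

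\section{Axiomatization}\label{sec:ax}
The set of contestants is $N=\{1,\dots,n\}$, with $n\geq3$ throughout. Effort profiles lie in $X=\R_+^N\setminus\{\mathbf 0\}$, and $i$ is \emph{active} at $x$ if $x_i>0$. A CSF is a map $p:X\to\R_+^N$ with $\sum_jp_j(x)=1$. Our axioms involve only this full contest. We write $x^{(i)}$ for $x$ with $x_i$ replaced by zero, and $x^{(ij)}$ when both $x_i$ and $x_j$ are replaced by zero.

\subsection{Standard axioms}
For $i\neq j$, \cite{yu2025} defines the counterfactual deviation
\[
d_{ij}(x)=1-\frac{p_j(x)}{p_j(x^{(i)})}
\]
and uses three axioms.

\medskip
\noindent\textbf{Strict monotonicity (SM)}: If $p_i(x)<1$, any increase in $x_i$ strictly increases $p_i$.

\medskip
\noindent\textbf{Luce's choice axiom (LCA)}: Each sub-contest $M\subseteq N$ has a CSF $p^M$, depending only on the efforts $x^M$ of its members, with $p_i(x)=p_i^M(x^M)\sum_{j\in M}p_j(x)$ for $i\in M$.

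\medskip
\noindent\textbf{Relative homogeneity of counterfactual deviation (d-RH)}: If $d_{ij}(x)$ and $d_{ji}(x)$ are positive, then for every $\lambda>0$,
\[
\frac{d_{ij}(\lambda x)}{d_{ji}(\lambda x)}=\frac{d_{ij}(x)}{d_{ji}(x)}.
\]

SM and LCA give the logit form
\begin{equation}\label{eq:logit}
p_j(x)=\frac{f_j(x_j)}{\sum_kf_k(x_k)}
\end{equation}
with strictly increasing $f_j\geq0$. Theorem 1 of \cite{yu2025} states that all three axioms hold exactly when the contest and its sub-contests have the lottery form
\begin{equation}\label{eq:lottery}
p_j(x)=\frac{b_j+a_jx_j^r}{\sum_k(b_k+a_kx_k^r)},\qquad r>0,\quad a_j>0,\quad b_j\geq0.
\end{equation}

\subsection{Regularity and nondegeneracy}
We use the following conditions in place of SM and LCA. Derivatives are one-sided at the boundary.

\medskip
\noindent\textbf{Regularity (REG)}: The CSF can be written as
\[
p_j(x)=(b_j+v_j)\,\pi_j(v),\qquad v=(\varphi_i(x_i))_{i\in N}.
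\]
Here $b\in\R_+^N$ sums to one, and each $\varphi_i$ is continuous and strictly increasing with $\varphi_i(0)=0$. Each $\pi_j$ is a positive $C^1$ function on $\prod_i\varphi_i(\R_+)$, with $\pi_j(\mathbf 0)=1$ and $\partial_i\pi_j(\mathbf 0)<0$ for $i\neq j$. We write REG$^\infty$ if the $\pi_j$ are $C^\infty$.

\medskip
Under REG the CSF extends continuously to the zero profile, with $p(\mathbf 0)=b$. We call $b$ the \emph{initial chances}. When all $b_j$ are positive, the product form is no restriction. REG then says that, in some units of effort, winning probabilities are positive and continuously differentiable, and a first unit of effort hurts every rival. The factor $b_j+v_j$ serves to admit contestants with no headstart. The units $\varphi_i$ need not be powers.

\medskip
\noindent\textbf{Nondegeneracy (ND)}: For all distinct $i,j,k$,
\begin{enumerate}[label=(\roman*), nosep]
\item $d_{ij}(x)>0$ whenever $x_i,x_j>0$;
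\item $d_{ij}(x)\neq d_{ij}(x^{(k)})$ on a dense subset of $\R_{++}^N$.
\end{enumerate}

\medskip
Part (i) says that active contestants hurt each other. Part (ii) says that a third party's activity generically has some effect on how much. It does not restrict the size or the sign of that effect.

\subsection{Axiom comparison}\label{sec:comp}
Take a logit CSF with continuous, strictly increasing $f_j$ and at least one headstart, normalized so that $\sum_jf_j(0)=1$. Put $b_j=f_j(0)$ and $v_j=f_j(x_j)-f_j(0)$. Then
\begin{equation}\label{eq:logitd}
\pi_j(v)=\frac1{1+\sum_kv_k},\qquad d_{ij}(x)=\frac{v_i}{1+\sum_kv_k},
\end{equation}
so REG$^\infty$ and ND hold. Thus, for continuous impact functions with a headstart, our two conditions follow from SM and LCA. \cite{yu2025} does not need to assume continuity, whereas we do.

The converse fails. LCA makes all the $\pi_j$ the same function, while REG relates them only through $\sum_jp_j=1$. For instance, a tournament with additive independent normal noise satisfies REG$^\infty$. Proposition \ref{prop:exist} below gives non-logit CSFs that satisfy both REG$^\infty$ and ND.

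The example by which \cite{yu2025} shows the need for LCA satisfies $p(\lambda x)=p(x)$, which makes d-RH automatic. A nonconstant CSF with this property has no limit at the zero profile, so REG excludes it.

\subsection{The main theorem}
\begin{theorem}\label{thm:main}
REG with initial chances not all equal, ND, and d-RH hold if and only if
\[
p_j(x)=\frac{b_j+a_jx_j^r}{\sum_k(b_k+a_kx_k^r)}\qquad\text{for all }j\in N,
\]
for some $r>0$, $a_j>0$, and $b_j\geq0$, with the $b_j$ not all equal.
\end{theorem}

\begin{proof}[Sketch of proof]
Scaling a profile towards zero shows that $d_{ij}/d_{ji}$ is a multiple of $(x_i/x_j)^r$. Two rivals can be deactivated in either order, and this yields an identity for each triple of contestants. It follows that the whole CSF is determined by $b$ and by the loss that a lone active contestant inflicts on the others. Comparing two contestants with different initial chances then determines this loss, and it is the one in the lottery.
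\end{proof}

The proof is in Appendix \ref{apx:main}. The next result, proved in Appendix \ref{apx:indep}, shows that differentiability at the single point $\mathbf 0$ is essential.

\begin{proposition}\label{prop:lip}
For every positive probability vector $b$, there is a non-logit CSF that satisfies SM, ND, and d-RH, is $C^\infty$ on $X$, and has a Lipschitz extension to $\R_+^N$ with $p(\mathbf 0)=b$.
\end{proposition}

\section{More specifications with equal headstarts}\label{sec:equal}
\subsection{Headstarts attached to ranks}
Give the $n-1$ losing ranks parameters $c_1,\dots,c_{n-1}$. Define
\begin{equation}\label{eq:perm}
p_j(x)=\frac{W_j}{\sum_kW_k},\qquad
W_j=\sum_R\ \prod_{i\neq j}\frac1{1+c_{R(i)}\,a_ix_i^r},
\end{equation}
where $R$ runs over all bijections from $N\setminus\{j\}$ to $\{1,\dots,n-1\}$. Thus $W_j$ is the permanent of the matrix $[(1+c_la_ix_i^r)^{-1}]_{i\neq j,\,l}$.

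For positive $c_l$, the sponsor draws a complete ranking and rewards the contestant at the top. The weight of a ranking is a product over its losers, and loser $i$ in rank $l$ contributes a factor inversely proportional to $1/c_l+a_ix_i^r$. So $1/c_l$ acts as a headstart attached to rank $l$. If all $c_l$ equal $c$, then $p_j$ is proportional to $1/c+a_jx_j^r$, which is the lottery with equal headstarts.

\begin{theorem}\label{thm:equal}
Suppose that REG$^\infty$ holds with equal initial chances, and that ND holds. Then d-RH holds if and only if $p$ has the form \eqref{eq:perm} with all $W_j$ positive, where $r>0$, $a_j>0$, and $c_1,\dots,c_{n-1}$ are complex numbers such that $\Phi(t)=\prod_l(1+c_lt)$ is a real polynomial with no zero on $\R_+$.
\end{theorem}

The proof is in Appendix \ref{apx:equal}. Theorem \ref{thm:equal} takes REG$^\infty$ and ND as given, and does not assert that every such $\Phi$ satisfies them. Appendix \ref{apx:exist} shows that many do.

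\begin{proposition}\label{prop:exist}
If $c_1>\dots>c_{n-1}>0$, the CSF \eqref{eq:perm} satisfies SM, REG$^\infty$ with equal initial chances, ND, and d-RH. It is not logit.
\end{proposition}

For example, let $n=3$, $r=a_j=1$, and $c=(1,1/3)$. At $x=(1,2,0)$ we have $p(x)=(56,75,33)/164$. The deviations $d_{12}=19/164$ and $d_{21}=38/164$ are in the ratio $x_1/x_2$. But $d_{13}=191/1148$ differs from $d_{12}$, which cannot happen in a logit CSF.

\subsection{Recovering the lottery}
Under LCA, a contestant's effort costs all rivals the same fraction of their chances. A small part of this property is enough to recover the lottery, and $C^1$ regularity suffices.

\begin{corollary}\label{cor:line}
REG with equal initial chances, ND, d-RH, and
\[
d_{12}(x)=d_{13}(x)\quad\text{for all }x=(x_1,1,0,\dots,0)
\]
hold if and only if $p$ has the form \eqref{eq:lottery} with $b_1=\dots=b_n>0$.
\end{corollary}

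\section{Non-headstart specifications}\label{sec:none}
The remaining members of \eqref{eq:lottery} are the Tullock CSFs, for which REG fails. Here d-RH is weak. The average of the symmetric Tullock CSFs with $r=1$ and $r=2$ satisfies SM, ND(i), and d-RH. It is not a Tullock CSF: it is symmetric, yet $p_1(t,1,0,\dots,0)\sim t/2$ as $t\to0$. The following property is derived in the proof of Theorem \ref{thm:main}, but must now be assumed.

\medskip
\noindent\textbf{Independence of relative deviation (d-IND)}: For $x_i,x_j>0$, the ratio $d_{ij}(x)/d_{ji}(x)$ depends only on $(x_i,x_j)$.

\begin{proposition}\label{prop:none}
Suppose that $p_j(x)>0$ exactly when $x_j>0$. Then SM, ND(i), d-IND, and d-RH hold if and only if $p$ has the form \eqref{eq:lottery} with all $b_j=0$.
\end{proposition}

No continuity is assumed here. The proof is in Appendix \ref{apx:none}. Together, Theorem \ref{thm:main}, Corollary \ref{cor:line}, and Proposition \ref{prop:none} cover every CSF of the form \eqref{eq:lottery}.

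\section{Concluding remarks}\label{sec:end}
In regular, nondegenerate contests with unequal initial chances, d-RH forces the lottery structure as well as the shape of the ticket counts. With equal initial chances and infinite differentiability, the only other possibility is the family \eqref{eq:perm}.

We leave three questions open. We do not know whether ND(ii) can be dropped. We have not determined exactly which parameters in Theorem \ref{thm:equal} satisfy ND. Nor have we determined the least order of differentiability that this theorem requires.

\appendix
\section{Proofs}
We write $e_i$ for the $i$th unit vector, and
\[
\theta_{ij}(x)=1-d_{ij}(x)=\frac{p_j(x)}{p_j(x^{(i)})},\qquad \rho_{ij}(x)=\frac{d_{ij}(x)}{d_{ji}(x)}.
\]
Under REG, $\theta_{ij}=\pi_j(v)/\pi_j(v^{(i)})$. This formula extends $\theta_{ij}$ and $d_{ij}$ continuously to all of $\R_+^N$, even when $b_j=0$, and we use the extension throughout.

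\subsection{Proofs of Theorem \ref{thm:main}, Corollary \ref{cor:line}, and Proposition \ref{prop:lip}}\label{apx:main}
\subsubsection{Three lemmata}
The first lemma compares the two orders in which a pair of rivals can be deactivated.

\begin{lemma}\label{lem:cycle}
Suppose that active contestants have positive winning probabilities, and that ND(i) and d-IND hold. Let $i,j,k$ be distinct and active at $x$. Put
\[
u_j=\frac{p_j(x)\,p_j(x^{(ik)})}{p_j(x^{(i)})\,p_j(x^{(k)})},
\]
and define $u_i,u_k$ likewise. Then either $u_i=u_j=u_k=1$, in which case $d_{ij}(x)=d_{ij}(x^{(k)})$, or
\begin{equation}\label{eq:cycle}
\frac{\theta_{ij}(x^{(k)})\,\theta_{jk}(x^{(i)})\,\theta_{ki}(x^{(j)})}
{\theta_{ji}(x^{(k)})\,\theta_{kj}(x^{(i)})\,\theta_{ik}(x^{(j)})}
=\rho_{ij}(x)\rho_{jk}(x)\rho_{ki}(x).
\end{equation}
\end{lemma}

\begin{proof}
We have $\theta_{ij}(x)=u_j\theta_{ij}(x^{(k)})$, so $d_{ij}(x^{(k)})-d_{ij}(x)=(u_j-1)\theta_{ij}(x^{(k)})$. By d-IND, $\rho_{ij}$ is the same at $x$ and $x^{(k)}$. Hence
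\[
(u_j-1)\,\theta_{ij}(x^{(k)})=\rho_{ij}(x)\,(u_i-1)\,\theta_{ji}(x^{(k)}).
\]
The two cyclic permutations of this equation also hold, because $u_j$ is symmetric in $i$ and $k$. All $\theta$'s and $\rho$'s are positive. So either all three $u$'s equal one, or none does. In the second case, multiplying the three equations gives \eqref{eq:cycle}.
\end{proof}

The second lemma finds the natural units of effort. From here on, we regard $p$, $\pi$, $d$, and $\theta$ as functions of $y$ whenever $y$ is their argument.

\begin{lemma}\label{lem:struct}
Under REG, ND, and d-RH, there are $r>0$ and $a_i>0$ such that the following hold in the variables $y_i=a_ix_i^r$.
\begin{enumerate}[label=(\alph*)]
\item $d_{ij}(y)=y_i\psi_{ij}(y)$, where $\psi_{ij}=\psi_{ji}\geq0$ is continuous on $\R_+^N$ and $\psi_{ij}(\mathbf 0)>0$. In particular,
\begin{equation}\label{eq:A}
y_j(1-\theta_{ij}(y))=y_i(1-\theta_{ji}(y)).
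\end{equation}
\item All contestants $k$ inactive at $y$ have the same value $q(y)$ of $\pi_k(y)$, so $p_k(y)=b_kq(y)$. If some $k\notin\{i,j\}$ is inactive, then
\begin{align}
\theta_{ij}(y)\,q(y^{(i)})&=\theta_{ji}(y)\,q(y^{(j)}),\label{eq:B}\\
\theta_{ij}(y)\,\big[y_iq(y^{(i)})-y_jq(y^{(j)})\big]&=(y_i-y_j)\,q(y^{(j)}).\label{eq:C}
\end{align}
\item The function $h(t)=q(te_i)$ does not depend on $i$, and $0<h\leq1$.
\item Under REG$^\infty$, each $v_i$ is a $C^\infty$ function of $y_i$ on some interval $[0,\delta)$.
\end{enumerate}
These statements remain true if all $a_i$ are multiplied by the same positive constant.
\end{lemma}

\begin{proof}
Write $d_{ij}=v_i\sigma_{ij}(v)$, where
\[
\sigma_{ij}(v)=-\frac1{\pi_j(v^{(i)})}\int_0^1\partial_i\pi_j(\tau v_i,v_{-i})\,d\tau
\]
is continuous and positive at $\mathbf 0$. For $x_i,x_j>0$, ND(i) and d-RH give
\[
\rho_{ij}(x)=\lim_{t\downarrow0}\rho_{ij}(tx)
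=\frac{\sigma_{ij}(\mathbf 0)}{\sigma_{ji}(\mathbf 0)}\lim_{t\downarrow0}\frac{\varphi_i(tx_i)}{\varphi_j(tx_j)}.
\]
So the last limit exists and is positive, and $\rho_{ij}(x)=\alpha_{ij}(x_i/x_j)$ for some function $\alpha_{ij}$. In particular, d-IND holds.

We now use the standard argument of regular variation. The function
\[
\frac{\alpha_{ij}(\lambda)}{\alpha_{ij}(1)}=\lim_{t\downarrow0}\frac{\varphi_i(\lambda t)}{\varphi_i(t)}
\]
is positive, nondecreasing, and multiplicative in $\lambda$. It therefore equals $\lambda^{r_i}$ for some $r_i\geq0$ \citep{aczel1966}. Since $\alpha_{ij}(\lambda)\alpha_{ji}(1/\lambda)=1$, all $r_i$ have a common value $r$. Fix a small $x_j>0$, keep third parties inactive, and let $x_i\downarrow0$. Then $d_{ij}\to0$ while $d_{ji}$ has a positive limit. Hence $r>0$.

The right side of \eqref{eq:cycle} is now the constant $\alpha_{ij}(1)\alpha_{jk}(1)\alpha_{ki}(1)$. By Lemma \ref{lem:cycle} and ND(ii), the left side equals this constant on a dense set, and so on all of $\R_+^N$ by continuity. At $\mathbf 0$ the left side is one. Thus the constant is one, and $\alpha_{ij}(1)=a_i/a_j$ for some positive numbers $a_i$. This proves \eqref{eq:A}.

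(a) and (d). Again fix a small $y_j>0$ and keep third parties inactive. For small $v_i$, equation \eqref{eq:A} reads
\[
y_i=v_i\cdot\frac{y_j\,\sigma_{ij}(v)}{v_j\,\sigma_{ji}(v)}.
\]
The fraction is continuous and positive at $v_i=0$. So $v_i/y_i$ has a positive limit at zero, and $\psi_{ij}=\sigma_{ij}v_i/y_i$ is continuous on $\R_+^N$. It is symmetric by \eqref{eq:A} and nonnegative by ND(i). Under REG$^\infty$ the fraction is $C^\infty$, and the inverse function theorem gives (d).

(b) Put $y_k=0$ in \eqref{eq:cycle}, whose value is one. Then $\theta_{ki}=\theta_{kj}=1$. Multiplying by $\pi_k(y^{(ij)})$ gives
\[
\theta_{ij}(y)\,\pi_k(y^{(i)})=\theta_{ji}(y)\,\pi_k(y^{(j)}).
\]
If also $y_j=0$, this says that $\pi_j/\pi_k$ takes the same value at $y$ and at $y^{(i)}$. Deactivating the other contestants one by one shows that this value is one. So $q$ is well defined, and the display is \eqref{eq:B}. Eliminating $\theta_{ji}$ between \eqref{eq:A} and \eqref{eq:B} gives \eqref{eq:C}.

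(c) At $y=te_i+te_j$ with $t>0$, equation \eqref{eq:C} gives $q(te_i)=q(te_j)$. Also $h(t)=1-t\psi_{ij}(te_i)\leq1$.
\end{proof}

The third lemma rebuilds the CSF from profiles with one active contestant. Let $C(y)$ be the set of profiles obtained from $y$ by setting any set of coordinates to zero.

\begin{lemma}\label{lem:unique}
In the setting of Lemma \ref{lem:struct}, let $y$ have distinct positive coordinates. Suppose that $\hat p:C(y)\to\R^N$ satisfies the following at each $w\in C(y)$.
\begin{enumerate}[label=(\roman*)]
\item If at most one contestant is active, then $\hat p(w)=p(w)$.
\item If $w\neq y$, then $\sum_k\hat p_k(w)=1$, and there is a number $\hat q(w)$ with $\hat p_k(w)=b_k\hat q(w)$ for all inactive $k$.
\item For active $i\neq j$, the ratios $\hat\theta_{ij}=\hat p_j(w)/\hat p_j(w^{(i)})$ and $\hat\theta_{ji}$, whenever defined, satisfy \eqref{eq:A} at $w$. They also satisfy $\hat\theta_{ij}\,\hat p_k(w^{(i)})=\hat\theta_{ji}\,\hat p_k(w^{(j)})$ for all inactive $k$.
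\end{enumerate}
Then $\epsilon=p-\hat p$ vanishes on $C(y)\setminus\{y\}$, and
\begin{equation}\label{eq:E}
\frac{y_j\,\epsilon_j(y)}{p_j(y^{(i)})}=\frac{y_i\,\epsilon_i(y)}{p_i(y^{(j)})}\qquad\text{for all }i\neq j.
\end{equation}
If moreover $\sum_k\hat p_k(y)=1$, then $\epsilon(y)=\mathbf 0$.
\end{lemma}

\begin{proof}
Induct on the number of contestants active at $w$, starting from (i). Let this number be at least two. For active $i\neq j$, the induction hypothesis gives $\hat p_j(w^{(i)})=p_j(w^{(i)})>0$. Subtracting the two versions of \eqref{eq:A} gives \eqref{eq:E} at $w$. So the $\epsilon_j(w)$ of the active contestants are all positive, all negative, or all zero.

Suppose that some inactive $k$ has $b_k>0$. By (iii), $\hat\theta$ satisfies \eqref{eq:B}, and hence \eqref{eq:C}. The right side of \eqref{eq:C} is nonzero because $w_i\neq w_j$. Thus $\hat\theta_{ij}=\theta_{ij}$, and $\epsilon_j(w)=0$ for every active $j$. Condition (ii) then gives the same for inactive contestants.

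Otherwise, the inactive contestants, if any, receive zero under both $p$ and $\hat p$. If $\hat p(w)$ sums to one, the $\epsilon_j(w)$ of the active contestants sum to zero, so they all vanish. This also covers $w=y$.
\end{proof}

\subsubsection{Main proof}
\begin{proof}[Proof of Theorem \ref{thm:main}]
(only if) Step 1: two active contestants. Put
\[
H(t)=\frac1{h(t)}=1+tK(t),\qquad J(s,t)=sH(s)-tH(t).
\]
By Lemma \ref{lem:struct}(a), $K(t)=\psi_{ij}(te_i)/h(t)$ is continuous on $\R_+$, and $K(0)>0$. Let $y=se_i+te_j$, where $s,t>0$ and $s\neq t$. Multiplying \eqref{eq:C} by $H(s)H(t)$ gives
\begin{equation}\label{eq:pair}
\theta_{ij}(y)\,J(s,t)=(s-t)H(t).
\end{equation}
In particular, $J(s,t)\neq0$. Since $p_j(te_j)=1-(1-b_j)h(t)$, we obtain
\[
p_j(y)=\frac{(s-t)(b_j+tK(t))}{J(s,t)},\qquad p_i(y)=\frac{(s-t)(b_i+sK(s))}{J(s,t)}.
\]
The other contestants share $\beta_{ij}q(y)$, where $\beta_{ij}=1-b_i-b_j$. Using $J(s,t)=s-t+s^2K(s)-t^2K(t)$, the requirement that probabilities sum to one becomes
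\begin{equation}\label{eq:D}
\beta_{ij}\,q(se_i+te_j)=\frac{\beta_{ij}(s-t)+st\,[K(s)-K(t)]}{J(s,t)}.
\end{equation}

Step 2: $K$ is constant. If some $\beta_{ij}$ is zero, this follows at once from \eqref{eq:D}. Otherwise, choose $i,j$ with $b_i\neq b_j$, and a third contestant $k$. Fix $t>0$. Applying \eqref{eq:D} to the pairs $(i,k)$ and $(j,k)$ gives
\[
q(se_i+te_k)-q(se_j+te_k)=\Big(\frac1{\beta_{ik}}-\frac1{\beta_{jk}}\Big)\frac{st\,[K(s)-K(t)]}{J(s,t)}.
\]
Contestant $j$ is inactive at $se_i+te_k$, so $q(se_i+te_k)=h(t)\,\theta_{ij}(se_i+te_k)$. The same holds with $i$ and $j$ exchanged. The left side therefore equals
\[
s\,h(t)\,\big[\psi_{ij}(se_j+te_k)-\psi_{ij}(se_i+te_k)\big],
\]
which is $o(s)$ as $s\downarrow0$. Divide by $s$ and pass to the limit. Since $\beta_{ik}\neq\beta_{jk}$ and $J(0,t)\neq0$, we get $K(t)=K(0)$.

Step 3: all profiles. Multiply every $a_i$ by $K(0)$, so that $h(t)=1/(1+t)$. Let $\hat p_j(w)=(b_j+w_j)/S$, where $S=1+\sum_kw_k$. Conditions (i) and (ii) of Lemma \ref{lem:unique} hold. Condition (iii) holds because $1-\hat\theta_{ij}=w_i/S$, and $\hat\theta_{ij}\,\hat p_k(w^{(i)})=b_k/S$ for inactive $k$. Hence $p=\hat p$ at every profile with distinct positive coordinates, and everywhere by continuity.

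(if) The $b_j$ are not all zero, so we may normalize their sum to one. By \eqref{eq:logitd}, REG and ND hold, and $\rho_{ij}(x)=a_ix_i^r/(a_jx_j^r)$. This gives d-RH.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:line}]
(only if) Unequal initial chances were used only in Step 2. Let $t=a_2$ and $y=se_1+te_2$, with $0<s\neq t$. Then $\theta_{13}(y)=q(y)H(t)$ and $\beta_{12}>0$. By \eqref{eq:pair} and \eqref{eq:D}, the equality $\theta_{12}(y)=\theta_{13}(y)$ means $K(s)=K(t)$. So $K$ is constant, and Step 3 applies.

(if) This follows from \eqref{eq:logitd}.
\end{proof}

\subsubsection{The role of the axioms}\label{apx:indep}
Without d-RH, the logit CSFs of Section \ref{sec:comp} are counterexamples to Theorem \ref{thm:main}. Without unequal initial chances, those of Proposition \ref{prop:exist} are. We now consider differentiability at zero.

\begin{proof}[Proof of Proposition \ref{prop:lip}]
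Write $|x|=\sum_kx_k$, $S=1+|x|$, and $\omega=x/|x|$. Let $\chi\geq0$ be a nonzero $C^\infty$ function on the unit simplex, with compact support in its relative interior. For a small $\kappa>0$, put $\mu=\kappa|x|\chi(\omega)$. For positive $x$, let $\bar x$ be the average of the $x_k$ with weights proportional to $(b_k+x_k)/(x_k+\mu)$. Define
\[
p_j(x)=\frac{b_j+x_j}{S}\,(1+\zeta_j),\qquad
\zeta_j=\frac{\mu}{x_j+\mu}\cdot\frac{\bar x-x_j}{S-\bar x},
\]
with $\zeta_j=0$ on the boundary of $\R_+^N$. The choice of $\bar x$ makes the $p_j$ sum to one, and $p$ is $C^\infty$ on $X$.

Put $\tau=|x|/S$ and $\bar\omega=\bar x/|x|$. The weights are proportional to $((1-\tau)b_k+\tau\omega_k)/(\omega_k+\kappa\chi)$, and
\[
\zeta_j=\kappa\tau\cdot\frac{\chi}{\omega_j+\kappa\chi}\cdot\frac{\bar\omega-\omega_j}{1-\tau\bar\omega}.
\]
The last two factors are smooth in $(\tau,\omega,\kappa)$ on the compact set $[0,1]\times\operatorname{supp}\chi\times[0,1]$. Hence $|\zeta_j|\leq M\kappa\tau$ and $|\partial_i\zeta_j|\leq M\kappa/S$ for a constant $M$. So $p$ is Lipschitz, with $p(\mathbf 0)=b$. For $i\neq j$, we have $\partial_i\log[(b_j+x_j)/S]=-1/S$. Thus, for small $\kappa$, each $p_j$ is positive and strictly decreasing in every rival's effort. This gives SM and ND(i).

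On the boundary, $p$ is a lottery and d-RH holds. For positive $x$,
\[
d_{ij}(x)=\frac{x_i-\zeta_j(S-x_i)}{S}
=\frac{x_ix_j(S-\bar x-\mu)+\mu S(x_i+x_j-\bar x)}{S\,(S-\bar x)\,(x_j+\mu)}.
\]
The numerator is symmetric in $i$ and $j$, so $\rho_{ij}=(x_i+\mu)/(x_j+\mu)$. This is homogeneous of degree zero, which gives d-RH. It differs from $\rho_{ij}(x^{(k)})=x_i/x_j$ when $\mu>0$ and $x_i\neq x_j$. In a logit CSF, $\rho_{ij}$ does not depend on $x_k$, so $p$ is not logit.

Finally, ND(ii) is clear where $\chi(\omega)=0$. Along any other ray, $d_{ij}(x)-d_{ij}(x^{(k)})$ is a rational function of $|x|$. Its limit at infinity is $-\omega_i\omega_k/(1-\omega_k)+O(\kappa)$, uniformly on $\operatorname{supp}\chi$. For small $\kappa$ this limit is nonzero, so the function has only finitely many zeros on the ray.
\end{proof}

\subsection{Proof of Theorem \ref{thm:equal}}\label{apx:equal}
\subsubsection{A lemma on determinants}
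Let $\ell$ be continuous on $\R_+$ and $C^\infty$ on $[0,\delta)$. Put $g_0=-\ell$ and $g_k(t)=kt^{k-1}-\ell(t)t^k$ for $k\geq1$. For $z\in\R_+^m$ with distinct coordinates, let $\Delta(z)=\prod_{i<j}(z_j-z_i)$, and define
\[
D_k(z)=\det\big[g_k(z_i),\dots,g_{k+m-1}(z_i)\big]_{i\leq m},\qquad
V(z)=\frac{D_1(z)}{\Delta(z)},\qquad U(z)=\frac{D_0(z)}{\Delta(z)}.
\]
The functions $V$ and $U$ are symmetric. Replace the rows whose arguments lie in $[0,\delta)$ by their successive divided differences. This shows that $V$ and $U$ extend continuously to vectors whose coordinates coincide only within $[0,\delta)$. It also shows that they are $C^\infty$ in the coordinates lying in that interval. We use this larger domain. A subscript $-j$ or $-ij$ means that those coordinates are deleted.

\begin{lemma}\label{lem:det}
For $y\in\R_+^N$ in this domain, the following hold.
\begin{enumerate}[label=(\alph*)]
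\item $(y_j-y_i)V(y)V(0,y_{-ij})=y_jV(y_{-j})V(y^{(i)})-y_iV(y_{-i})V(y^{(j)})$.
\item $\sum_jV(y_{-j})=V(y)-U(y)\prod_iy_i$.
\item With $m$ arguments, $V(0,\dots,0,t)=(m-1)!\,(m-t\ell(t))$.
\item Let $\Phi$ be the Taylor polynomial of order $n-1$ at zero of $\exp\int_0^t\ell$. With $n$ arguments and $t>0$,
\[
U(0,\dots,0,t)=(-1)^{n-1}(n-1)!\,t^{1-n}\,[\Phi'(t)-\ell(t)\Phi(t)].
\]
\item Suppose that $\ell=\Phi'/\Phi$, with $\Phi$ as in Theorem \ref{thm:equal}. Then $V(y_{-j})=W_j$ and $V(y)=\sum_jW_j$, where $y_i=a_ix_i^r$ in \eqref{eq:perm}.
\end{enumerate}
\end{lemma}

\begin{proof}
By continuity, it suffices to prove (a), (b), and (e) for distinct positive coordinates.

(a) By symmetry, take $i=1$, $j=n$, and write $y=(y_1,z,y_n)$. The Desnanot--Jacobi identity \citep[see][]{bressoud1999} expresses a determinant times its central minor through its four corner minors. Here it reads
\[
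D_1(y)D_2(z)=D_1(y_1,z)D_2(z,y_n)-D_2(y_1,z)D_1(z,y_n).
\]
Since $g_1(0)=1$ and $g_k(0)=0$ for $k\geq2$, every vector $w$ with distinct positive coordinates satisfies $D_2(w)=D_1(0,w)=V(0,w)\Delta(w)\prod_iw_i$. Substitute this, and use $\Delta(y)\Delta(z)=(y_n-y_1)\Delta(y_1,z)\Delta(z,y_n)$.

(b) Let $E(t)=\prod_i(t-y_i)$. Then $E'-\ell E$ is $g_n+(-1)^n(\prod_iy_i)g_0$ plus a combination of $g_1,\dots,g_{n-1}$. So the determinant with columns $g_1,\dots,g_{n-1},E'-\ell E$, evaluated at the $y_j$, equals $D_1(y)-D_0(y)\prod_iy_i$. Its last column has entries
\[
E'(y_j)=(-1)^{n-j}\Delta(y)/\Delta(y_{-j}).
\]
Expanding along that column gives $\Delta(y)\sum_jV(y_{-j})$.

(c) At $(0,\dots,0,t)$ with $t>0$, the quotient $V$ is a determinant whose first $m-1$ rows are the Taylor coefficients at zero, of orders $0,\dots,m-2$, of $g_1,\dots,g_m$. Its last row has entries $g_k(t)/t^{m-1}$. Since $g_k(t)=kt^{k-1}+O(t^k)$ near zero, the matrix is triangular. Its diagonal is $1,\dots,m-1,\,m-t\ell(t)$. The case $t=0$ follows by continuity.

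(d) Use the same rows for $U$. As $\Phi(0)=1$, column operations replace $g_0$ by $\Phi'-\ell\Phi$, which is $O(t^{n-1})$ near zero. Only the last entry of this column can be nonzero, and its cofactor is $(-1)^{n-1}(n-1)!$.

(e) Both $V(y_{-j})$ and $W_j$ are rational in $c$, so we may assume that the $c_l$ are distinct and nonzero. By partial fractions, $(t^k/\Phi)_{k=1}^{n-1}$ and $(t/(1+c_lt))_{l=1}^{n-1}$ are bases of the same space. Their derivatives are $g_k/\Phi$ and $(1+c_lt)^{-2}$. The same change of basis applies to the functions and to their derivatives. Hence, with rows indexed by $i\neq j$,
\[
V(y_{-j})=\frac{\det[(1+c_ly_i)^{-2}]}{\det[(1+c_ly_i)^{-1}]}.
\]
Borchardt's identity states that this quotient equals $\per[(1+c_ly_i)^{-1}]$ \citep{borchardt1857, han2000}, which is $W_j$. Finally, $\Phi'-\ell\Phi=0$ is a linear dependence among $g_0,\dots,g_{n-1}$. So $U(y)=0$, and (b) gives $V(y)=\sum_jW_j$.
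\end{proof}

\subsubsection{Main proof}
(only if) Step 1: a candidate. Take $y$, $h$, and $\delta$ from Lemma \ref{lem:struct}. Define
\[
\ell(t)=\frac{n(n-1)(1-h(t))}{t\,[n-(n-1)h(t)]},\qquad \hat p_j(y)=\frac{V(y_{-j})}{V(y)}.
\]
By parts (c) and (d) of that lemma, $\ell$ extends continuously to $\R_+$ and is $C^\infty$ on $[0,\delta)$. Lemma \ref{lem:det}(c) gives
\[
V(te_i)=\frac{n!}{n-(n-1)h(t)}>0,\qquad \hat p_j(te_i)=\frac{h(t)}n\quad(j\neq i).
\]

We claim that Lemma \ref{lem:unique} applies to $\hat p$ whenever $y$ has distinct positive coordinates and $V$ has no zero on $C(y)$. Condition (ii) follows from symmetry and Lemma \ref{lem:det}(b). Condition (i) then follows from the last display. Dividing Lemma \ref{lem:det}(a) at $w$ by $V(w)V(0,w_{-ij})$ gives \eqref{eq:A}. For inactive $k$, symmetry gives $\hat p_k(w^{(i)})=V(w_{-i})/V(w^{(i)})$. Therefore
\[
\hat\theta_{ij}\,\hat p_k(w^{(i)})=\frac{V(w_{-i})V(w_{-j})}{V(w)V(0,w_{-ij})}.
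\]
This is symmetric in $i$ and $j$, which completes condition (iii).

Step 2: smoothness forces a polynomial. Fix $t>0$. Consider $y=(z,t)$ with $z\in[0,\delta')^{n-1}$, where $\delta'<\min\{\delta,t\}$ is so small that $V>0$ on every such $C(y)$. The difference $\epsilon(z)=p(z,t)-\hat p(z,t)$ is $C^\infty$ in $z$. By Lemma \ref{lem:unique} and continuity, it vanishes whenever some $z_i$ is zero. Integrating its mixed derivative once in each variable gives
\[
\epsilon_j(z)=z_1\cdots z_{n-1}\,\eta_j(z)
\]
with $\eta_j$ continuous. By \eqref{eq:E} and continuity,
\[
\frac{y_j\,\eta_j(z)}{p_j(y^{(i)})}=\frac{y_i\,\eta_i(z)}{p_i(y^{(j)})}
\]
for all these $z$. The denominators are positive because all initial chances are positive.

Given $j$, choose $i<n$ with $i\neq j$, which is possible since $n\geq3$. The last display shows that $\eta_j(z)=0$ when $y_i=0<y_j$. Hence $\eta_j(\mathbf 0)=0$ for every $j$. On the other hand, Lemma \ref{lem:det}(b) gives
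\[
\sum_j\eta_j(z)=\frac{t\,U(z,t)}{V(z,t)}.
\]
So $U(0,\dots,0,t)=0$. Since $t$ was arbitrary, Lemma \ref{lem:det}(d) yields $\Phi'=\ell\Phi$ on $\R_+$, for a real polynomial $\Phi$ of degree at most $n-1$ with $\Phi(0)=1$. Thus $\Phi=\exp\int_0^t\ell$ is positive on $\R_+$. Factor it as $\prod_{l=1}^{n-1}(1+c_lt)$, allowing some $c_l$ to be zero.

Step 3: all profiles. By Lemma \ref{lem:det}(e), $\hat p_j=W_j/\sum_kW_k$, so $\hat p$ sums to one wherever it is defined. The function $V=\sum_kW_k$ is rational, and $V(\mathbf 0)=n!$. It therefore does not vanish identically on any face of $\R_+^N$. So the profiles $y$ to which Step 1 applies are dense, and Lemma \ref{lem:unique} gives $p=\hat p$ at each of them. By continuity, $p_jV=W_j$ on all of $\R_+^N$.

It remains to show that $V>0$, for then every $W_j$ is positive. Induct on the number of active contestants. If $j$ is active at $y$, then $W_j$ does not involve $y_j$, so
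\[
p_j(y)V(y)=W_j=p_j(y^{(j)})V(y^{(j)})>0.
\]

(if) Take $\ell=\Phi'/\Phi$. Parts (a) and (e) of Lemma \ref{lem:det} give $y_jd_{ij}=y_id_{ji}$. By ND(i), $\rho_{ij}(x)=a_ix_i^r/(a_jx_j^r)$ whenever $x_i,x_j>0$. So d-RH holds. \qed

\subsection{Proof of Proposition \ref{prop:exist}}\label{apx:exist}
Put $y_i=a_ix_i^r$, $Z=\sum_kW_k$, and $\mu_l=1/c_l$, so that $0<\mu_1<\dots<\mu_{n-1}$. The main task is to show that $\partial p_j/\partial y_i<0$ for $i\neq j$. All zeros below are counted on $\R_+$, with multiplicity.

Step 1: a bound on zeros. We use Laguerre's argument for the rule of signs \citep[Part V]{polya1976}. Let $\nu$ be a signed measure on $[\mu_1,\infty)$ consisting of finitely many atoms and a bounded density. Suppose that $\prod_{l=1}^m(s-s_l)\,d\nu(s)$ is nonzero and of one sign, for some $s_l>0$. We claim that $\int(t+s)^{-3}d\nu(s)$ has at most $m$ zeros. Indeed,
\[
\frac{d}{dt}\Big[(t+s_l)^k\!\int\frac{d\nu(s)}{(t+s)^k}\Big]
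=k\,(t+s_l)^{k-1}\!\int\frac{(s-s_l)\,d\nu(s)}{(t+s)^{k+1}}.
\]
By Rolle's theorem, passing from the left integral to the right one loses at most one zero. After $m$ such steps the integral has no zero.

Step 2: rivals' efforts hurt. Fix $y_2,\dots,y_n\geq0$, and regard $W_2$ and $Z$ as functions of $t=y_1$. Put
\[
F(t)=\frac{W_2(t)\prod_{k\geq3}(t-y_k)}{\Phi(t)},\qquad
L(t)=\frac{Z(t)\prod_{k\geq2}(t-y_k)}{\Phi(t)}.
\]
By Lemma \ref{lem:det}(e) and expansion along the row of $t$, the function $F$ is a combination of the $(t^k/\Phi)'$ with $1\leq k\leq n-1$. Likewise, $L$ is a combination of those with $1\leq k\leq n$. If some $y_k$ coincide, these statements follow by taking limits. By partial fractions, $L$ is a combination of $1$ and the $(t+\mu_l)^{-2}$, and
\[
F(t)=\sum_l\frac{\gamma_l}{(t+\mu_l)^2}=2\int_{\mu_1}^\infty\frac{\Gamma(s)\,ds}{(t+s)^3},
\qquad\Gamma(s)=\sum_{l:\,\mu_l\leq s}\gamma_l.
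\]
The function $F$ is nonzero and has $n-2$ zeros. By Step 1, $\Gamma$ changes sign at least $n-2$ times. Its $n-1$ successive values must therefore alternate strictly. So $\Gamma(s)\prod_l(s-\mu_l)$ has one sign on $[\mu_1,\infty)$.

Suppose that $(Z/W_2)'(t_0)=0$ for some $t_0\geq0$. Let $\kappa=Z(t_0)/W_2(t_0)>0$. Then
\[
G(t)=L(t)-\kappa(t-y_2)F(t)=\frac{[Z(t)-\kappa W_2(t)]\prod_{k\geq2}(t-y_k)}{\Phi(t)}
\]
has at least $n+1$ zeros, so $G'$ has at least $n$. But differentiation gives
\[
G'(t)=\kappa F(t)+\sum_l\frac{\tilde\gamma_l}{(t+\mu_l)^3}
\]
for some constants $\tilde\gamma_l$. This is an integral as in Step 1, with density $2\kappa\Gamma$ and atoms at the $\mu_l$. Multiplication by $\prod_l(s-\mu_l)$ removes the atoms and leaves a nonzero density of one sign. So $G'$ has at most $n-1$ zeros, a contradiction.

Thus the derivative of $Z/W_2=1/p_2$ never vanishes. As $t\to\infty$, $W_2\to0$ while $Z\geq W_1$, a positive constant. So the derivative is positive. By symmetry in $y$, we have $\partial p_j/\partial y_i<0$ for all $i\neq j$.

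Step 3: the axioms. Step 2 gives SM and ND(i). It also gives REG$^\infty$, with $v=y$, $b_j=1/n$, and $\pi_j=p_j/(1/n+y_j)$. Then d-RH follows from parts (a) and (e) of Lemma \ref{lem:det}.

For ND(ii), the function $d_{ij}(y)-d_{ij}(y^{(k)})$ is rational, so it suffices to show that it is not identically zero. If it were, we would have $p_j(y)p_j(y^{(ik)})=p_j(y^{(i)})p_j(y^{(k)})$. Let $y_i=y_k=t\to\infty$ with the other efforts fixed. By \eqref{eq:perm}, the left side has order $t^{-1}$ and the right side has order $t^{-2}$, a contradiction.

Finally, in a logit CSF the ratio $p_2/p_3$ is the same at $y=e_1+e_2$ and at $y=e_2$. With $u_l=1/(1+c_l)$, this requires
\[
\frac{(n-2)\sum_lu_l}{(\sum_lu_l)^2-\sum_lu_l^2}=\frac{n-1}{\sum_lu_l},
\]
that is, $(\sum_lu_l)^2=(n-1)\sum_lu_l^2$. This fails by the Cauchy--Schwarz inequality, since the $u_l$ are not all equal. \qed

\subsection{Proof of Proposition \ref{prop:none}}\label{apx:none}
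(only if) When only $i$ and $j$ are active, $\theta_{ij}=p_j$ and $\rho_{ij}=p_i/p_j=\theta_{ji}/\theta_{ij}$. Now let exactly $i,j,k$ be active, and apply Lemma \ref{lem:cycle}. If all three $u$'s were one, each contestant's winning probability would be the product of that contestant's chances in the two duels. The three products sum to the probability that independent duels produce a double winner. This is less than one, because a cycle has positive probability.

So \eqref{eq:cycle} holds. Its left side is the reciprocal of its right side, which gives $\rho_{ij}\rho_{jk}\rho_{ki}=1$. This is the product rule of \cite{luce1959}. For $i\neq1$, let $f_i(x_i)$ be the value of $\rho_{i1}$ when $x_1=1$. Then $\rho_{ij}=f_i/f_j$ for $i,j\neq1$. By the product rule, $\rho_{1j}f_j=\rho_{1k}f_k$ for distinct $j,k\neq1$, so this quantity is a function $f_1$ of $x_1$ alone. Thus $\rho_{ij}=f_i(x_i)/f_j(x_j)$ for all pairs. SM, applied to duels, makes each $f_i$ strictly increasing.

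By d-RH, $f_i(\lambda x_i)/f_i(x_i)$ is the same for all $i$ and all $x_i>0$. As in \cite{skaperdas1996} and \cite{yu2025}, it is a multiplicative and strictly increasing function of $\lambda$. Hence $f_i(x_i)=a_ix_i^r$ with $a_i,r>0$.

So $p$ satisfies \eqref{eq:A} with $y_i=a_ix_i^r$, and so does $\hat p_j=y_j/\sum_ky_k$. The two agree when one contestant is active. Induct on the number of active contestants. As in Lemma \ref{lem:unique}, the differences $p_j-\hat p_j$ of the active contestants satisfy \eqref{eq:E}, so they have a common sign. They sum to zero, so they vanish.

(if) The Tullock CSF satisfies SM and has $d_{ij}=p_i$ whenever $x_j>0$. This gives ND(i), d-IND, and d-RH. \qed

\end{document}
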